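\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{Polynomial detectability of smooth Dirichlet waves from any open set by non-uniform observers with bounded gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet wave equation on a smooth compact connected manifold, with the velocity measured on an arbitrary non-empty open set. For initial errors in the domain of the $m$-th power of the generator, uniformly stable observers with bounded gain cannot in general improve on the rate $(\log t)^{-m}$. We prove that non-uniform observers attain the rate $t^{-m}$. The gain is bounded, time-varying, non-local in space and independent of $m$. Every error of finite energy tends to zero, and the error evolution from time $s$ is bounded by $Ke^{\varepsilon s}$, with $\varepsilon>0$ arbitrarily small. On the hemisphere, observed away from its boundary, no bounded gain gives a better rate. The construction also yields two equivalences between non-uniform detectability and observability inequalities, for systems on Hilbert spaces that have an infinite-dimensional observable quotient. One concerns exponential rates and plants with bounded coefficients. The other concerns rates that are at most polynomial and conservative plants.
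\end{abstract}

\end{frontmatter}

\section{Introduction}

Observability says that the output of a system determines its state. Detectability says that a copy of the system, corrected by a gain acting on the output error, converges to that state. Since the work of Kalman \cite{Kalman}, the first property has been measured by Gramians and the second by the decay of the error. In the uniform finite-dimensional theory the two are equivalent for anti-stable plants \cite{Tranninger}. For autonomous systems on Hilbert spaces, exponential stabilizability is characterized by a weak observability inequality \cite{TWX}.

Huerta, Monz\'on and Robledo \cite{HMR,HM1} have developed a non-uniform version of the finite-dimensional theory. As in the stability theory of Barreira and Valls \cite{BV}, the error evolution from time $s$ may carry a factor $e^{\delta s}$. In \cite{HM2}, Huerta and Monz\'on ask when this kind of detectability is equivalent to a non-uniform kind of observability, and they approach the question through the invariance of observability under output feedback. In these works the non-uniformity of the error is inherited from the coefficients of the plant. One may also ask what is gained by introducing it on purpose, for a plant that is autonomous.

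The wave equation is a natural test for this question. When the velocity is measured on an open set $\omega$, the usual observer leads to a damped wave equation for the error. Its decay is exponential under the geometric control condition \cite{BLR}. For a general $\omega$ one only has the rate $(\log t)^{-m}$ for data with $m$ additional derivatives, and this cannot be improved \cite{Lebeau,Burq}. Such rates are also called non-uniform, now with respect to the initial state \cite{BD}. They have been derived from observability inequalities \cite{CPSST,LL2}, and they imply such inequalities \cite{AT}. Observers without exact observability are studied in \cite{BASG,ZK}, and time-dependent dampings in \cite{Kleinhenz}. Non-negative dampings and convergent constant gains produce uniformly stable errors. On the hemisphere, observed away from its boundary, every bounded gain with that property is subject to the logarithmic limit (Proposition \ref{sharp}).

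In this work we show that non-uniformity in the initial time can be exchanged for speed. For the Dirichlet wave equation on a smooth compact connected manifold, any non-empty open $\omega$ and any $\varepsilon>0$, we construct a bounded gain whose error evolution satisfies
\[
\|\Phi_L(t,s)\|\le Ke^{\varepsilon s},\qquad \|\Phi_L(t,0)x\|\le K_m(1+t)^{-m}\|x\|_{D(\cA^m)}\quad (m\ge1),
\]
where $\cA$ is the generator (Theorem \ref{wave}). The gain is non-local in space and acts on both position and velocity. On the hemisphere example this rate is optimal among all bounded gains, and bounded state feedback cannot reproduce it.

This result belongs to a general answer to the question of \cite{HM2} for systems on Hilbert spaces that have an \emph{observable quotient} (Definition \ref{OQ}). This structural hypothesis forces the state space to be infinite-dimensional, and it holds for waves whatever $\omega$ is. Under it we prove two equivalences.
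\begin{itemize}
\item For plants with bounded coefficients, non-uniform exponential detectability by a bounded gain is equivalent to a weighted observability inequality, with the same optimal rate and without anti-stability. For anti-stable plants, both are equivalent to non-uniform complete observability on windows of linear length (Theorem \ref{expo}).
\item For conservative plants with a stationary quotient, and for rates that are at most polynomial, the non-uniformity needed to reach a given rate is the cost of approximate observability at the corresponding accuracy, up to powers and polynomial factors (Theorem \ref{cons}).
\end{itemize}

The mechanism is the following. The least-squares observer with increasing weights has the desired rate, but its gain is exponentially large. We use the quotient as a memory. A correction is recorded there at an exponentially small scale, is amplified by a temporary instability, and is then subtracted from the error. Each of these operations needs only a bounded gain.

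\subsection{Structure of the article and notations}
Section 2 introduces the systems and their observers. Section 3 contains the non-uniform notions and the structural hypothesis. Section 4 proves that a bounded gain can follow the least-squares observer. Section 5 deduces the two equivalences. Section 6 treats the wave equation, the optimality of its rate and the dual problem.

All Hilbert spaces are real and separable. A \emph{bounded family} is a strongly measurable and uniformly bounded operator-valued function on $[0,\infty)$. Derivatives and integrals of operators are taken in the strong sense. The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on time or on the state.

\section{Preliminaries}

Let $A(t)\colon H\to H$ and $C(t)\colon H\to Y$ be bounded families, and consider
\begin{equation}\label{sys}
\dot x=A(t)x,\qquad y=C(t)x,\qquad t\ge0 .
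\end{equation}
We put $a=\sup_t\|A(t)\|$ and rescale the output so that $\|C(t)\|\le1$. The evolution operator of the plant is $\Phi(t,s)$, and the observability Gramian is
\[
M(s,t)=\int_s^t\Phi(r,s)^*C(r)^*C(r)\Phi(r,s)\,dr .
\]
A \emph{gain} always means a bounded family $L(t)\colon Y\to H$. The error $e=x-\hat x$ of the observer $\dot{\hat x}=A\hat x+L(y-C\hat x)$ solves
\begin{equation}\label{err}
\dot e=(A(t)-L(t)C(t))e .
\end{equation}
Its evolution operator satisfies $\|\Phi_L(t,s)\|\le e^{(a+\|L\|_\infty)|t-s|}$. Variation of constants gives
\begin{align}
\Phi(t,0)-\Phi_L(t,0)&=\int_0^t\Phi_L(t,s)L(s)C(s)\Phi(s,0)\,ds\label{V1}\\
&=\int_0^t\Phi(t,s)L(s)C(s)\Phi_L(s,0)\,ds.\label{V2}
\end{align}

We also consider \emph{conservative systems}
\begin{equation}\label{csys}
\dot x=\cA x,\qquad y=\cC x,
\end{equation}
where $\cA$ is skew-adjoint, possibly unbounded, and $\cC$ is bounded. We write $S(t)=e^{t\cA}$ and $\|x\|_m=\|x\|+\|\cA^mx\|$. The error equation $\dot e=(\cA-L(t)\cC)e$ is understood in the mild sense, and its evolution operator is again called $\Phi_L$. The unitary substitution $x\mapsto S(-t)x$ turns \eqref{csys} into \eqref{sys} with $A=0$ and $C(t)=\cC S(t)$. It replaces $L(t)$ by $S(-t)L(t)$, and it preserves the norms of gains and errors.

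\begin{remark}\label{liouville}
In finite dimension, Liouville's formula gives $\det\Phi_L(t,0)=\det\Phi(t,0)\exp(-\int_0^t\operatorname{tr}LC)$. The hypotheses of the main theorem in \textnormal{\cite[Section 5]{HM2}} make $\|LC\|$ integrable and make $\det\Phi(t,0)$ tend to infinity. They are therefore incompatible with the stability of the error assumed there. For this reason we only require gains to be bounded, and we do not use that theorem.
\end{remark}

\section{Non-uniform framework for systems with an observable quotient}

The first notion is that of \cite{HM1,HM2}, on the half-line and with a bounded gain.

\begin{definition}
The system \eqref{sys} is non-uniformly exponentially detectable \textnormal{(NUED)} with rate $\beta>0$ if there are a gain $L$ and constants $K,\delta$ such that
\[
\|\Phi_L(t,s)\|\le Ke^{\delta s}e^{-\beta(t-s)}\qquad(t\ge s\ge0).
\]
\end{definition}

\begin{definition}
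The system \eqref{sys} is weakly observable with rate $\alpha>0$ if there are $K,\nu>0$ such that every solution satisfies
\begin{equation}\label{WO}
\|x(t)\|\le Ke^{-\alpha t}\Big(\|x(0)\|+\|e^{\nu\,\cdot}\,y\|_{L^2(0,t)}\Big)\qquad(t\ge0).
\end{equation}
It is non-uniformly completely observable \textnormal{(NUCO)} on linear windows if there are $\kappa,\vartheta,\nu_0>0$ such that
\begin{equation}\label{NUCO}
M(s,s+\tau)\ge\vartheta e^{-2\nu_0s}I\qquad\text{for } s\ge0,\ \tau\ge\kappa(1+s).
\end{equation}
\end{definition}

Inequality \eqref{NUCO} is the lower Gramian bound of \cite{HM1}, with a threshold for the window that is linear in $s$. The other bounds required there follow from it because the coefficients are bounded.

Smaller non-uniformities will be measured by a \emph{gauge}, that is, a concave non-decreasing function $\rho$ on $[0,\infty)$ with $\rho(t)\ge\log(1+t)$. Concavity gives
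\begin{equation}\label{gauge}
\rho(\theta t)\le\theta\rho(t)\quad(\theta\ge1),\qquad \rho(t)-\rho(s)\le\rho(1)(t-s)\quad(t\ge s\ge1).
\end{equation}

We now state the structural hypothesis.

\begin{definition}\label{OQ}
An observable quotient of \eqref{sys} consists of Hilbert spaces $Y_0$ and $Z=\bigoplus_{k\ge0}Z_k$, with every $Z_k$ infinite-dimensional, and bounded families $P(t)\colon H\to Z$, $N(t)\colon Y\to Z$, $R(t)\colon Y\to Y_0$, $D(t)\colon Z\to Y_0$ such that, for some $c>0$ and all $t\ge0$:
\begin{itemize}
\item[a)] $P(t)P(t)^*\ge cI$;
\item[b)] along every solution of \eqref{sys}, $z=P(t)x(t)$ is absolutely continuous and satisfies $\dot z=N(t)y$ and $D(t)z=R(t)y$;
\item[c)] $D(t)^*D(t)$ leaves each $Z_k$ invariant, and $\int_t^{t+1}D(s)^*D(s)\,ds\ge cI$.
\end{itemize}
A stationary observable quotient of \eqref{csys} consists of constant operators $P,N,R,D$ and a skew-adjoint $\Lambda$ on $Z$, with $\Lambda$ and $D^*D$ block diagonal, such that $PP^*\ge cI$, $\int_0^1e^{-s\Lambda}D^*De^{s\Lambda}ds\ge cI$, and $z=Px$ satisfies $\dot z=\Lambda z+Ny$ in the mild sense and $Dz=Ry$.
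\end{definition}

A stationary quotient gives an observable quotient of the transformed system, with $P(t)=e^{-t\Lambda}PS(t)$, $N(t)=e^{-t\Lambda}N$ and $D(t)=De^{t\Lambda}$. Condition b) means $\dot P+PA=NC$ and $DP=RC$. The first identity is Luenberger's equation \cite{Luenberger}, and such quotients are dual to Wonham's controllability subspaces \cite{Wonham}. No observability is required on $\ker P(t)$.

\begin{remark}
Every system acquires an observable quotient if one appends a fully measured state $z\in\ell^2$ with $\dot z=0$. This amounts to giving the observer an auxiliary memory. For the wave equation no auxiliary state will be needed.
\end{remark}

Given an observable quotient, we define
\[
J=P^*(PP^*)^{-1},\qquad \Pi=I-JP,\qquad H_t=\ker P(t),\qquad L_0=JN .
\]
Then $\Pi(t)$ is the orthogonal projection onto $H_t$. We use the coordinates
\[
\xi=\Pi(t)e,\qquad z=P(t)e,\qquad e=\xi+J(t)z,
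\]
in which $\|e\|$ is uniformly equivalent to $\|\xi\|+\|z\|$. Under a gain $L_0+L'$, condition b) gives
\begin{equation}\label{zeq}
\dot z=-PL'Ce .
\end{equation}
In particular $\Phi_{L_0}(t,s)$ maps $H_s$ onto $H_t$. Its restriction $\Psi(t,s)\colon H_s\to H_t$ will be called the \emph{reduced plant}. The range of $J(t)$ is orthogonal to $H_t$, so $\frac{d}{dt}\|\xi\|^2=2\langle A\xi,\xi\rangle$ along its solutions. Hence
\begin{equation}\label{psi}
\|\Psi(t,s)\|\le e^{a|t-s|}.
\end{equation}
The output of the reduced plant is given by $O(s)=C(s)\Psi(s,0)\colon H_0\to Y$.

\section{Realization of the least-squares observer by a bounded gain}

In this section \eqref{sys} has an observable quotient. We first describe what a gain can do in one unit of time. The Gramian formulas in the first and third steps of the proof adapt devices from the finite-dimensional control of Lyapunov invariants \cite{MP}.

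\begin{lemma}\label{window}
For every $\sigma\ge2$ there are $\epsilon_\sigma,K_\sigma>0$ with the following property. Let $j\ge0$ be an integer, and suppose that we are given
\begin{itemize}
\item $V=\bigoplus_k\delta_kI_{Z_k}$, with all $\delta_k\in[\sigma^{-1},\sigma]$;
\item $W\colon Z\to H_{j+1}$, with $\|W\|\le1$;
\item $E\colon Z\to Z$ and a family $g(s)\colon Y\to Z$, with norms at most $\epsilon_\sigma$.
\end{itemize}
Then there is a gain on $[j,j+1)$, of norm at most $K_\sigma$, for which every solution of \eqref{err} satisfies
\begin{equation}\label{step}
\xi(j+1)=\Psi(j+1,j)\xi(j)+Wz^+,\qquad z(j+1)=Vz^+,
\end{equation}
where
\[
z^+=z(j)+Ez(j)+\int_j^{j+1}g(s)C(s)\Psi(s,j)\xi(j)\,ds .
\]
\end{lemma}

\begin{proof}
All bounds below depend only on $\sigma$, the system and its quotient.

\emph{Step 1: the operator $V$.} Put $G(t)=\int_j^tD^*D\,ds$, $G=G(j+1)$ and
\[
X(t)=\big(I+(V^{-1}-I)G^{-1}G(t)\big)^{-1}.
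\]
Conjugation by $G^{1/2}$ turns the operator in parentheses into $I+(V^{-1}-I)G^{-1/2}G(t)G^{-1/2}$. This is block diagonal and self-adjoint, and it lies between $\sigma^{-1}I$ and $\sigma I$. So $X$ is well defined and bounded, with $X(j)=I$ and $X(j+1)=V$. Moreover $\dot X=-FDX$, where $F=X(V^{-1}-I)G^{-1}D^*$.

Under the gain $L_0+JFR$, equation \eqref{zeq} reads $\dot z=-FDz$, whence $z(j+1)=Vz(j)$. Solutions with $z(j)=0$ have $RCe=Dz=0$, so they follow $\Psi$. Thus
\[
\xi(j+1)=\Psi(j+1,j)\xi(j)+W_0z(j)
\]
for a bounded $W_0\colon Z\to H_{j+1}$. Next, multiply $z(j)=z(t)+\int_j^tFDz\,ds$ by $D(t)^*D(t)$ and integrate in $t$. This gives
\begin{equation}\label{read}
z(j)=\int_j^{j+1}b(s)D(s)z(s)\,ds,\qquad b(s)=G^{-1}\big[D(s)^*+(G-G(s))F(s)\big].
\end{equation}

\emph{Step 2: the operator $W$.} Let
\[
L_1(t)=L_0(t)+J(t)F(t)R(t)+\Psi(t,j+1)(W_0-W)b(t)R(t).
\]
Given a solution $e$ of Step 1, put $d(t)=\Psi(t,j+1)(W-W_0)\int_j^tbDz\,ds$. Since $d(t)\in H_t$, we have $RCd=0$, and differentiation shows that $e+d$ solves \eqref{err} with gain $L_1$. By \eqref{read}, $d(j+1)=(W-W_0)z(j)$. Therefore $\Phi_1(t):=\Phi_{L_1}(t,j)$ realizes \eqref{step} with $z(j)$ in place of $z^+$. The $z$-component has not changed, so \eqref{read} becomes
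\begin{equation}\label{read2}
\int_j^{j+1}bRC\Phi_1\,ds=P(j).
\end{equation}

\emph{Step 3: the operators $E$ and $g$.} Put $E_0=\int_j^{j+1}gC\Phi_1J(j)\,ds$ and
\[
\hat g=g+(E-E_0)bR,\qquad \Theta(t)=I+J(j)\int_t^{j+1}\hat gC\Phi_1\,ds .
\]
By \eqref{read2}, $\Theta(j)$ sends the vector with coordinates $(\xi(j),z(j))$ to the vector with coordinates $(\xi(j),z^+)$. If $\epsilon_\sigma$ is small enough, then $\|\Theta(t)-I\|\le1/2$. Define
\[
L(t)=L_1(t)-\Phi_1(t)\Theta(t)^{-1}J(j)\hat g(t).
\]
Differentiation shows that $\Phi_L(t,j)=\Phi_1(t)\Theta(t)^{-1}\Theta(j)$. At $t=j+1$ this equals $\Phi_1(j+1)\Theta(j)$, which proves \eqref{step}.
\end{proof}

Given a gauge $\rho$, a number $q\in(1,2]$ and a positive integer $T_0$, we define times and operators on $H_0$ by
\begin{equation}\label{Qk}
T_{k+1}=\lceil qT_k\rceil,\quad Q_0=I,\quad Q_{k+1}=Q_k+e^{2\rho(T_{k+1})}\int_{T_k}^{T_{k+1}}O(s)^*O(s)\,ds .
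\end{equation}
The vector $Q_k^{-1}\xi$ is the error of the regularized least-squares estimate of $\xi\in H_0$ from its weighted output on $[T_0,T_k]$. Rapidly increasing weights are familiar from iterated Tikhonov regularization \cite{HG}. The point of the next theorem is that the gain stays bounded although the weights may grow exponentially.

\begin{theorem}\label{sim}
Suppose that \eqref{sys} has an observable quotient. Let $\rho$ be a gauge, $q\in(1,2]$ and $\beta>0$. Then there are an integer $T_0\ge4$ and a gain $L$ such that, for $k\ge2$, $t\in[T_k,T_{k+1}]$ and $x\in H$,
\begin{equation}\label{main}
\|\Phi_L(t,0)x\|\le Ke^{a(T_{k+1}-T_{k-2})}\sum_{i=k-2}^{k}\|\Psi(T_i,0)Q_i^{-1}\Pi(0)x\|+Ke^{-\beta t}\|x\| .
\end{equation}
If $a=0$ and $q=2$, the same gain satisfies
\begin{equation}\label{nonunif}
\|\Phi_L(t,s)\|\le Ke^{60\rho(s)}\qquad(t\ge s\ge0).
\end{equation}
\end{theorem}

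\begin{proof}
\emph{Step 1: constants.} Put
\[
\ell=6\rho(1)+16a,\qquad \sigma=\exp\frac{8(\ell+\beta)}{q-1},
\]
and note that $\ell\ge4+16a$. Take an integer $T_0\ge\max\{4,\epsilon_\sigma^{-1},(q-1)^{-2}\}$, and set
\[
B_k=\exp\big(3\rho(T_{k+1})+4aT_{k+2}\big),\qquad m_k=T_{k+2}-T_{k+1}-1 .
\]
We have $T_{k+1}\le2T_k$, $T_0\le B_k\le e^{\ell T_k}$ and $m_k\ge(q-1)T_k\ge1$. It follows that
\begin{equation}\label{consts}
1\le B_k^{2/m_k}\le\sigma,\qquad \sum_{l\ge i}B_l^4\sigma^{-T_l}\le2e^{-(4\ell+8\beta)T_i}.
\end{equation}
Define
\[
\gamma_k(s)=e^{2\rho(T_{k+1})}Q_{k+1}^{-1}O(s)^*,\qquad \Gamma_k=\int_{T_k}^{T_{k+1}}\gamma_kO\,ds=I-Q_{k+1}^{-1}Q_k .
\]
From \eqref{psi} and $1+t\le e^{\rho(t)}$ we obtain $I\le Q_{k+1}\le B_kI$ and, for $s\le T_{k+1}$,
\begin{equation}\label{gam}
\|\gamma_k(s)\|\le B_k\,T_{k+1}^{-1}\,e^{-3aT_{k+2}}.
\end{equation}

\emph{Step 2: the gain.} Since $P(0)$ is onto, $H$ is infinite-dimensional. We identify every $Z_k$ with $H$ by a unitary map, and we write $z=(z_k)_k$. We apply Lemma \ref{window} on each interval $[j,j+1)$ with the following data.

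The component $z_k$ is successively contracted, held, amplified and contracted again:
\[
\delta_k=\begin{cases}
1,& T_k\le j<T_{k+1},\\
B_k^{2/m_k},& T_{k+1}\le j<T_{k+2}-1,\\
\sigma^{-1},&\text{otherwise}.
\end{cases}
\]
For $T_k\le j<T_{k+1}$ the output is recorded in $Z_k$, by means of
\[
g(s)=B_k^{-2}\Psi(T_{k+2},0)\gamma_k(s)\colon Y\to Z_k .
\]
For $j=T_{k+1}-1$ with $k\ge1$, the amplified component $z_{k-1}$ is subtracted from the error, and the current record is corrected accordingly:
\[
Wz=-\Pi(T_{k+1})z_{k-1},\qquad Ez=B_k^{-2}\Psi(T_{k+2},0)\Gamma_k\Psi(0,T_{k+1})Wz\in Z_k .
\]
For $j=0$ we compensate in advance for the initial content of all the components:
\begin{equation}\label{pre}
Wz=\Psi(1,0)\sum_{k\ge0}B_k^2\sigma^{-T_k}Q_{k+1}\Psi(0,T_{k+2})\Pi(T_{k+2})z_k .
\end{equation}
In all other cases $g$, $E$ and $W$ are zero. By \eqref{psi} and \eqref{gam}, $g$ and $E$ have norm at most $B_k^{-1}\le\epsilon_\sigma$. By \eqref{consts}, the operator \eqref{pre} has norm at most $2e^{a-4\ell T_0}\le1$. So Lemma \ref{window} applies on every interval and gives a gain with $\|L\|_\infty\le K_\sigma$.

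\emph{Step 3: the recursion.} For a solution of \eqref{err}, define the following vectors of $H_0$:
\begin{align*}
\zeta_k&=\Psi(0,T_{k+1})\,\xi(T_{k+1})&&(k\ge-1),\\
c_k&=\Psi(0,T_{k+2})\Pi(T_{k+2})\,z_k(T_{k+2}-1)&&(k\ge0),\\
n_k&=B_k^2\,\Psi(0,T_{k+2})\Pi(T_{k+2})\,z_k(T_k)&&(k\ge0),
\end{align*}
and put $c_{-1}=0$. By \eqref{step}, for $k\ge0$,
\begin{equation}\label{xi}
\xi(j)=\Psi(j,0)\zeta_{k-1}\quad(T_k\le j<T_{k+1}),\qquad \zeta_k=\zeta_{k-1}-c_{k-1}.
\end{equation}
During $[T_k,T_{k+1}]$, the terms $g$ and $E$ add to $z_k$ the vector
\[
B_k^{-2}\Psi(T_{k+2},0)\Gamma_k(\zeta_{k-1}-c_{k-1})=B_k^{-2}\Psi(T_{k+2},0)\Gamma_k\zeta_k .
\]
The next $m_k$ intervals multiply $z_k$ by $B_k^2$, so
\begin{equation}\label{zk}
z_k(T_{k+2}-1)=B_k^2z_k(T_k)+\Psi(T_{k+2},0)\Gamma_k\zeta_k .
\end{equation}
Thus $c_k=n_k+\Gamma_k\zeta_k$ and $\zeta_{k+1}=(I-\Gamma_k)\zeta_k-n_k$. Equivalently,
\begin{equation}\label{rec}
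Q_{k+1}\zeta_{k+1}=Q_k\zeta_k-Q_{k+1}n_k .
\end{equation}

We record two bounds on $z_k$ at integer times. While it is recording, \eqref{gam} gives
\begin{equation}\label{hold}
\|z_k(j)\|\le\|z_k(T_k)\|+\|\xi(T_k)\|\qquad(T_k\le j<T_{k+1}).
\end{equation}
For $j\ge T_{k+1}$, its norm increases up to the time $T_{k+2}-1$ and is then divided by $\sigma$ at each step. Splitting \eqref{zk} along $H_{T_{k+2}}$ and its orthogonal complement, we see that the largest value satisfies
\begin{equation}\label{peak}
\|z_k(T_{k+2}-1)\|\le B_k^2\|z_k(T_k)\|+\|\Psi(T_{k+2},0)(\zeta_k-\zeta_{k+1})\| .
\end{equation}

\emph{Step 4: proof of \eqref{main}.} Let $e(0)=x$. Then $z_k(T_k)=\sigma^{-T_k}z_k(0)$, and \eqref{pre} gives $\zeta_0=\zeta_{-1}=\Pi(0)x+\sum_{l\ge0}Q_{l+1}n_l$. By \eqref{rec},
\[
\zeta_i=Q_i^{-1}\Big(\Pi(0)x+\sum_{l\ge i}Q_{l+1}n_l\Big).
\]
Hence, by \eqref{consts},
\begin{equation}\label{close}
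\|\zeta_i-Q_i^{-1}\Pi(0)x\|+B_i^2\|z_i(T_i)\|\le Ke^{-(4\ell+8\beta)T_i}\|x\| .
\end{equation}
In particular $\|\zeta_i\|\le K\|x\|$ for all $i$.

Fix $k\ge2$ and an integer $j\in[T_k,T_{k+1})$. We bound the parts of $e(j)$ separately.
\begin{itemize}
\item The components $z_i$ with $i>k$ have total norm at most $K\sigma^{-T_k}\|x\|$.
\item There are at most $T_k$ components with $i\le k-3$. For each of them \eqref{peak} is at most $Ke^{aT_k}\|x\|$, and this value has since been multiplied by at most $\sigma^{-(T_k-T_{k-1})}\le e^{-4(\ell+\beta)T_k}$.
\item By \eqref{xi}, \eqref{hold} and \eqref{peak}, the vectors $\xi(j)$, $z_k(j)$, $z_{k-1}(j)$ and $z_{k-2}(j)$ are bounded by a fixed number of terms $B_i^2\|z_i(T_i)\|$ and $\|\Psi(T,0)\zeta_i\|$, with $k-2\le i\le k$ and $T_k\le T\le T_{k+1}$.
\end{itemize}
In the last group we use \eqref{close} to replace $\zeta_i$ by $Q_i^{-1}\Pi(0)x$. Since $T_i\ge T_k/4$ and $\|\Psi(T,0)\|\le e^{\ell T_k}$, the resulting errors are at most $Ke^{-2\beta T_k}\|x\|$. The first two groups obey the same bound. Now \eqref{psi} and $t\le2T_k$ give \eqref{main} at the integer times considered. The other times follow because $\Phi_L$ is bounded on intervals of length one.

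\emph{Step 5: proof of \eqref{nonunif}.} Let $a=0$ and $q=2$, so that $\Psi$ is isometric. Up to a constant factor, it suffices to consider an integer $s\in(T_{p-1},T_p]$ with $p\ge2$, and to prove the bound $KB_p^5$. Indeed $B_p^5=e^{15\rho(4T_{p-1})}\le e^{60\rho(s-1)}$, by \eqref{gauge}.

Between $s$ and $T_p$ only $z_{p-2}$ is amplified, by a factor at most $B_p^2$. The recording in $z_{p-1}$ and the final operators $E$ and $W$ have norm at most one. So $\|e(t)\|\le KB_p^2\|e(s)\|$ for $s\le t\le T_p$.

Now suppose that $\|e(T_p)\|\le1$. Then $\|\zeta_{p-1}\|+\|\zeta_p\|\le KB_p^2$ and
\[
\|n_l\|\le B_l^2\|z_l(T_l)\|\le KB_l^2\sigma^{-(T_l-T_p)}\qquad(l\ge p).
\]
By \eqref{gauge} we have $B_l\le B_pe^{\ell(T_l-T_p)}$, while $\sigma\ge e^{8\ell}$. Summing \eqref{rec} from $p$ gives
\[
\|\zeta_k\|\le KB_p^3+K\sum_{l\ge p}B_l^3\sigma^{-(T_l-T_p)}\le KB_p^3\qquad(k\ge p).
\]
After time $T_p$, the components $z_i$ with $i\le p-2$ are only contracted, and so are those that have not started recording. By \eqref{hold} and \eqref{peak}, each of the others is at most $KB_p^3$. At most two of them are recording or being amplified at any time, and the finished ones are bounded by a geometric series. Thus $\|e(t)\|\le KB_p^3$ for $t\ge T_p$, which completes the proof.
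\end{proof}

\section{Main results; reciprocal relations in Hilbert spaces}

\subsection{Exponential rates}

\begin{theorem}\label{expo}
Suppose that \eqref{sys} has an observable quotient.
\begin{itemize}
\item[a)] If it is \textnormal{NUED} with rate $\beta$, then it is weakly observable with rate $\beta$. If it is weakly observable with rate $\alpha$, then it is \textnormal{NUED} with every rate $\beta\in(0,\alpha)$.
\item[b)] If moreover $\sup_{t\ge0}\|\Phi(0,t)\|<\infty$, then it is \textnormal{NUED} with some rate if and only if it is \textnormal{NUCO} on linear windows. In that case it is \textnormal{NUED} with every rate.
\end{itemize}
\end{theorem}

\begin{proof}
a) Suppose that the system is NUED with rate $\beta$. By \eqref{V1},
\[
\|x(t)\|\le Ke^{-\beta t}\Big(\|x(0)\|+\int_0^te^{(\delta+\beta)s}\|y(s)\|\,ds\Big).
\]
The Cauchy--Schwarz inequality gives \eqref{WO} with $\nu=\delta+\beta+1$.

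Conversely, assume \eqref{WO}, where we may take $\nu>a$. We first transfer this inequality to the reduced plant. This step plays the role of the invariance under output feedback in \cite[Section 4]{HM2}. Fix $\xi\in H_0$ and $t\ge0$, and let $x(\cdot)$ be the solution of \eqref{sys} with $x(t)=\Psi(t,0)\xi$. For $0\le s\le t$,
\[
x(s)=\Psi(s,0)\xi-\int_s^t\Phi(s,r)L_0(r)O(r)\xi\,dr .
\]
Since $\nu>a$, the inequalities of Cauchy--Schwarz and Young yield
\[
\|x(0)\|+\|e^{\nu\,\cdot}y\|_{L^2(0,t)}\le\|\xi\|+K\|e^{\nu\,\cdot}O\xi\|_{L^2(0,t)} .
\]
Thus the reduced plant also satisfies \eqref{WO}.

Given $\beta\in(0,\alpha)$, choose $q\in(1,2]$ with $\alpha q^{-3}-a(q-q^{-3})\ge\beta$. Apply Theorem \ref{sim} with $\rho(t)=\nu t+\log(1+t)$. The weights in \eqref{Qk} dominate $e^{2\nu s}$, and the interval $[0,T_0]$ only affects the constant. Hence
\[
\|\Psi(T_i,0)\xi\|\le Ke^{-\alpha T_i}\langle Q_i\xi,\xi\rangle^{1/2}.
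\]
For $\xi=Q_i^{-1}\Pi(0)x$ the last factor is at most $\|x\|$. If $t\in[T_k,T_{k+1}]$, then $T_{k-2}\ge q^{-3}t-3$ and $T_{k+1}\le qt+1$. So \eqref{main} gives $\|\Phi_L(t,0)\|\le Ke^{-\beta t}$. Finally,
\[
\|\Phi_L(t,s)\|\le\|\Phi_L(t,0)\|\,\|\Phi_L(0,s)\|\le Ke^{(a+\|L\|_\infty)s}e^{-\beta(t-s)} .
\]

b) Assume \eqref{WO} and put $t=s+\kappa(1+s)$. We use $\|x(0)\|\le K\|x(t)\|$ and split the output norm at time $s$:
\[
\|x(0)\|\le Ke^{-\alpha t+(\nu+a+1)s}\|x(0)\|+Ke^{\nu t}\|y\|_{L^2(s,t)} .
\]
If $\kappa$ is large, the first term on the right is at most $\|x(0)\|/2$ for all $s\ge0$. Then $\|x(s)\|\le Ke^{as+\nu t}\|y\|_{L^2(s,t)}$, which gives \eqref{NUCO}.

Conversely, assume \eqref{NUCO}. For $t\ge\kappa$ define $s\ge0$ by $t=s+\kappa(1+s)$. Then
\[
\|x(t)\|\le\vartheta^{-1/2}e^{at+(\nu_0-\nu)s}\|e^{\nu\,\cdot}y\|_{L^2(s,t)} .
\]
For any $\alpha>0$ this implies \eqref{WO} once $\nu$ is large, the case $t\le\kappa$ being trivial. Part a) completes the proof.
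\end{proof}

\begin{remark}
The hypothesis of b) holds for the backward stable plants of \textnormal{\cite[Section 5]{HM2}}. The quotient cannot be omitted. The scalar system $\dot x=x$, $y=e^{-t}x$ satisfies \eqref{NUCO}, but no bounded gain stabilizes its error, by the formula in Remark \ref{liouville}. On the other hand, the system on $\mathbb{R}\oplus\ell^2$ with $A=I$ and $C(t)=\operatorname{diag}(e^{-t},I)$ is \textnormal{NUED} with every rate.
\end{remark}

\subsection{Conservative systems}

In this subsection \eqref{csys} has a stationary observable quotient. The operators $J$ and $\Pi$ are formed from the constant $P$, and $H_0=\ker P$. In the original variables $L_0$ is the constant gain $JN$. By \eqref{psi} with $a=0$, the group generated by $\cA-JN\cC$ restricts to a unitary group $S_0$ on $H_0$. Its generator is
\[
\cA_0=\cA-JN\cC\quad\text{on}\quad D(\cA_0)=D(\cA)\cap H_0,
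\]
and $O(s)=\cC S_0(s)$.

The projection $\Pi$ maps $D(\cA)$ boundedly into $D(\cA_0)$. Indeed, $P(t)$ is Lipschitz in norm by Definition \ref{OQ} b), and hence so is $\Pi(t)=S(-t)\Pi S(t)$. Therefore $\|S(t)\Pi x-\Pi x\|\le Kt\|x\|_1$ for $t\geq0$. In a Hilbert space this implies $\Pi x\in D(\cA)$ and $\|\cA\Pi x\|\le K\|x\|_1$.

A \emph{rate function} is a non-increasing $r\colon[1,\infty)\to(0,\infty)$ that tends to zero and satisfies $r(t)\le Kr(2t)$. Then $r(t)\ge ct^{-d}$ for some $d>0$.

\begin{lemma}\label{tik}
Let $r$ be a rate function and $\rho_1$ a non-decreasing function such that
\begin{equation}\label{AO}
\|x\|\le Ke^{\rho_1(t)}\|\cC S(\cdot)x\|_{L^2(0,t)}+Kr(t)\|x\|_1\qquad(t\ge1,\ x\in D(\cA)).
\end{equation}
Let $L$ be the gain of Theorem \ref{sim} for a gauge $\rho$, $q=2$ and $\beta=1$. Then for every integer $m\ge1$, every $t\ge1$ and every $x$ with $\Pi x\in D(\cA_0^m)$,
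\begin{equation}\label{rate}
\|\Phi_L(t,0)x\|\le K_m\Big(r(t)^m+\sup_{t/8\le T\le t}Te^{\rho_1(T)-\rho(T)}\Big)\big(\|x\|+\|\cA_0^m\Pi x\|\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{V2}, $\|\cC S(\cdot)\xi\|_{L^2(0,t)}\le Kt\|O\xi\|_{L^2(0,t)}$ for $\xi\in H_0$ and $t\ge1$. Apply \eqref{AO} to $S_0(\tau)\xi$. Since $S_0$ is unitary and $\cA-\cA_0$ is bounded, we get, for $\tau\ge0$ and $\xi\in D(\cA_0)$,
\begin{equation}\label{AO0}
\|\xi\|\le Kte^{\rho_1(t)}\|O\xi\|_{L^2(\tau,\tau+t)}+K'r(t)\big(\|\xi\|+\|\cA_0\xi\|\big).
\end{equation}

We next localize in frequency. Let $\varphi\in C_c^\infty(-1,1)$ be even, with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. Write $\varphi(\lambda)=\int f(s)e^{i\lambda s}ds$, where $f$ is a real even Schwartz function. Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero. For $0<h\le1$ and $\xi\in H_0$ put
\[
\varphi_h\xi=\int h^{-1}f(s/h)S_0(s)\xi\,ds,\qquad \xi_h=\int\chi(s)h^{-1}f(s/h)S_0(s)\xi\,ds .
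\]
By the spectral theorem, $\varphi_h$ is self-adjoint and
\[
\|\cA_0\varphi_h\xi\|\le h^{-1}\|\varphi_h\xi\|,\qquad \|(I-\varphi_h)p\|\le(2h)^m\|\cA_0^mp\|\quad(p\in D(\cA_0^m)).
\]
The function $(1-\chi(s))h^{-1}f(s/h)$ and its derivative have $L^1$ norm at most $K_mh^m$. So $\xi_h-\varphi_h\xi$ has graph norm at most $K_mh^m\|\xi\|$. For $\tau\ge1$ we also have
\[
\|O\xi_h\|_{L^2(\tau,\tau+t)}\le K\|O\xi\|_{L^2(\tau-1,\tau+t+1)}.
\]
Let $t$ be so large that $h=4K'r(t)\le1$, and apply \eqref{AO0} to $\xi_h$. Its last term is at most $\frac12\|\varphi_h\xi\|+K_mh^m\|\xi\|$. Absorbing the first summand gives
\begin{equation}\label{low}
\|\varphi_h\xi\|\le Kte^{\rho_1(t)}\|O\xi\|_{L^2(\tau-1,\tau+t+1)}+K_mh^m\|\xi\| .
\end{equation}

For large $i$ take $t=T_i/4$ and $\tau=T_{i-1}+1$. The interval in \eqref{low} then lies in $[T_{i-1},T_i]$, and $h\le Kr(T_i)$. Put $p=\Pi x$, $\xi=Q_i^{-1}p$ and $\mathcal N=\langle Q_i\xi,\xi\rangle^{1/2}$. By \eqref{Qk},
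\[
\|\xi\|\le\mathcal N,\qquad \|O\xi\|_{L^2(T_{i-1},T_i)}\le e^{-\rho(T_i)}\mathcal N .
\]
Consequently
\begin{align*}
\mathcal N^2=\langle\xi,p\rangle&\le\|\varphi_h\xi\|\,\|p\|+\|\xi\|\,\|(I-\varphi_h)p\|\\
&\le K_m\big(T_ie^{\rho_1(T_i)-\rho(T_i)}+r(T_i)^m\big)\big(\|p\|+\|\cA_0^mp\|\big)\,\mathcal N .
\end{align*}
This bounds $\mathcal N$, and hence $\|Q_i^{-1}\Pi x\|$. In \eqref{main} we have $a=0$, $t/8\le T_i\le t$ and $e^{-t}\le K_mr(t)^m$, so \eqref{rate} follows for large $t$. Bounded values of $t$ are covered by increasing $K_m$.
\end{proof}

\begin{theorem}\label{cons}
Suppose that the conservative system \eqref{csys} has a stationary observable quotient. For a gauge $\rho$ and a rate function $r$, the following statements are equivalent:
\begin{itemize}
\item[i)] There are a gain $L$ and a constant $K$ such that
\[
\|\Phi_L(t,s)\|\le Ke^{K\rho(s)}\quad(t\ge s\ge0),\qquad \|\Phi_L(t,0)x\|\le Kr(t)\|x\|_1\quad(t\ge1)
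\]
for all $x\in D(\cA)$.
\item[ii)] There is a constant $K$ such that, for all $t\ge1$ and $x\in D(\cA)$,
\[
\|x\|\le Ke^{K\rho(t)}\|\cC S(\cdot)x\|_{L^2(0,t)}+Kr(t)\|x\|_1 .
\]
\end{itemize}
Every gain as in \textnormal{i)} satisfies $\Phi_L(t,0)x\to0$ for all $x\in H$.
\end{theorem}

\begin{proof}
Assume i). By \eqref{V1} and the Cauchy--Schwarz inequality,
\[
\|x\|=\|S(t)x\|\le Kr(t)\|x\|_1+Ke^{K\rho(t)}\sqrt t\,\|\cC S(\cdot)x\|_{L^2(0,t)} .
\]
Since $\sqrt t\le e^{\rho(t)}$, this proves ii).

Assume ii), and let $r(t)\ge ct^{-d}$. Apply Lemma \ref{tik} with $m=1$, $\rho_1=K\rho$ and the gauge $(K+d+1)\rho$. The supremum in \eqref{rate} is at most $(t/8)^{-d}$, hence at most a constant times $r(t)$. Since $\Pi$ maps $D(\cA)$ boundedly into $D(\cA_0)$, we obtain the second estimate of i). The first is \eqref{nonunif}.

Finally, $\Phi_L(t,0)$ is uniformly bounded and tends to zero on the dense subspace $D(\cA)$. So it tends to zero strongly.
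\end{proof}

\section{Consequence for waves; polynomial detectability and failure of duality}

\subsection{Observation from an arbitrary open set}

Let $\Omega$ be a smooth compact connected Riemannian manifold with non-empty boundary, and let $\omega\subset\Omega$ be a non-empty open set. Consider
\begin{equation}\label{waveeq}
\partial_t^2u=\Delta u\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,\qquad y=\partial_tu|_\omega .
\end{equation}
This is a conservative system on $H=H_0^1(\Omega)\times L^2(\Omega)$, with the energy norm. Here $\cA(u,v)=(v,\Delta u)$, $Y=L^2(\omega)$ and $\cC(u,v)=v|_\omega$. Its quotient is made of wave packets supported in $\omega$.

\begin{lemma}\label{packets}
The system \eqref{waveeq} has a stationary observable quotient such that $\Pi$ maps $D(\cA^m)$ boundedly into $D(\cA_0^m)$ for every $m\ge1$.
\end{lemma}

\begin{proof}
Choose a small open set $U\Subset\omega\setminus\partial\Omega$ carrying a smooth function $\psi$ with $|\nabla\psi|=1$, for example the distance to a nearby point. After shrinking $U$, we may take $\psi$ as the first coordinate of a chart, with values in $(-\pi,\pi)$. Let $\chi\in C_c^\infty(U)$ satisfy $\|\chi\|_{L^2}^2=2$. For $n\ge n_0\ge1$ put $\mu_n=2^n$, $p_n=\chi\cos(\mu_n\psi)$ and
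\[
f_n=\mu_n^{-1}(\Delta+\mu_n^2)p_n=-(2\nabla\chi\cdot\nabla\psi+\chi\Delta\psi)\sin(\mu_n\psi)+\mu_n^{-1}(\Delta\chi)\cos(\mu_n\psi).
\]

Let $h^m$ be the space of sequences with $\sum\mu_n^{2m}c_n^2<\infty$. For $\theta\in C_c^\infty(U)$ and every integer $m\ge0$, the maps
\begin{equation}\label{fourier}
w\mapsto\big(\langle w,\theta\cos\mu_n\psi\rangle\big)_n,\qquad (c_n)_n\mapsto\theta\sum_nc_n\cos\mu_n\psi
\end{equation}
are bounded from $H^m(\Omega)$ to $h^m$ and from $h^m$ to $H^m(\Omega)$, respectively. This follows from Parseval's identity in the variable $\psi$, and the same is true with sines.

Let $Z=\ell^2\times\ell^2$ and $Y_0=\ell^2$. Define $P(u,v)=(a_n,b_n)_n$ by
\[
a_n=\mu_n^{-1}\langle\nabla u,\nabla p_n\rangle,\qquad b_n=\langle v,p_n\rangle .
\]
Along solutions of \eqref{waveeq}, integration by parts gives
\[
\dot a_n=\mu_nb_n-\langle y,f_n\rangle,\qquad \dot b_n=-\mu_na_n,\qquad b_n=\langle y,p_n\rangle .
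\]
These equations have the form $\dot z=\Lambda z+Ny$, $Dz=Ry$, where $\Lambda$ generates a rotation of frequency $\mu_n$ in each plane $(a_n,b_n)$ and $Dz=(b_n)_n$. By \eqref{fourier}, $P$, $N$ and $R$ are bounded. In each plane the Gramian over $[0,1]$ is at least $\frac12-\frac1{2\mu_n}\ge\frac14$. The spaces $Z_k$ are obtained by dividing the indices $n$ into infinitely many infinite sets.

The entries of $PP^*$ are $\langle p_l,p_n\rangle$ and $(\mu_l\mu_n)^{-1}\langle\nabla p_l,\nabla p_n\rangle$. Those on the diagonal tend to one. Those off the diagonal are bounded combinations of Fourier coefficients of fixed smooth functions at the frequencies $\mu_l\pm\mu_n$. They therefore decay faster than any power of $\max\{\mu_l,\mu_n\}$. For large $n_0$ we thus have $PP^*=G_1+G_2$, where $G_1$ is diagonal with entries in $[\frac12,2]$, $\|G_2\|\le\frac14$, and $G_2$ maps $Z$ boundedly into every $h^m\times h^m$. Hence $PP^*\ge\frac14I$, and we have a stationary observable quotient.

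The identity $(PP^*)^{-1}=G_1^{-1}-G_1^{-1}G_2(PP^*)^{-1}$ shows that $(PP^*)^{-1}$ is bounded on each $h^m\times h^m$. The space $D(\cA^m)$ is a closed subspace of $H^{m+1}\times H^m$ containing all pairs with compact support in $U$. By \eqref{fourier}, $P$ and $N\cC$ are bounded from $D(\cA^m)$ to $h^m\times h^m$, and
\[
P^*(a_n,b_n)_n=\Big(\sum_n\mu_n^{-1}a_np_n,\ \sum_nb_np_n\Big)
\]
is bounded in the opposite direction. So $\Pi$ and $JN\cC$ are bounded on every $D(\cA^m)$. Then $\cA-JN\cC$ is bounded from $D(\cA^m)$ to $D(\cA^{m-1})$, and the last assertion follows by iteration.
\end{proof}

We use the following quantitative unique continuation theorem of Laurent and L\'eautaud \cite[Theorem 1.1]{LL}. Let $\omega'\subset\Omega$ be non-empty and open, and let $T>2\sup_{x\in\Omega}\operatorname{dist}(x,\omega')$. Then there are $K,\kappa_0,\lambda_0>0$ such that every finite-energy solution $w$ of the Dirichlet wave equation satisfies, for $\lambda\ge\lambda_0$,
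\begin{equation}\label{LL}
\|(w,\partial_tw)(0)\|_{L^2\times H^{-1}}\le Ke^{\kappa_0\lambda}\|w\|_{L^2(0,T;H^1(\omega'))}+\frac1\lambda\|(w,\partial_tw)(0)\|_{H^1\times L^2}.
\end{equation}
The next lemma restates this estimate for our output.

\begin{lemma}\label{cost}
There are $K,\kappa,T_*>0$ such that, for all $\lambda>0$ and $x\in D(\cA)$,
\[
\|x\|\le Ke^{\kappa\lambda}\|\cC S(\cdot)x\|_{L^2(0,T_*)}+K\lambda^{-1}\|x\|_1 .
\]
\end{lemma}

\begin{proof}
We may assume $\lambda\ge\max\{1,\lambda_0\}$, since otherwise the second term suffices. Put $h=1/\lambda$, $y=\cC S(\cdot)x$ and $x_h=h^{-1}\int_0^hS(s)x\,ds$. Then $\|x-x_h\|\le h\|\cA x\|$ and $\|\cA x_h\|\le\|\cA x\|$. The velocity component $w$ of $S(t)x_h$ is a finite-energy solution with data $\cA x_h$, and $\|\cA x_h\|_{L^2\times H^{-1}}$ is equivalent to $\|x_h\|$. On $\omega$,
\[
w(t)=h^{-1}\int_0^hy(t+s)\,ds,\qquad \partial_tw(t)=h^{-1}\big(y(t+h)-y(t)\big).
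\]
Fix $\omega'\Subset\omega\setminus\partial\Omega$ and $T$ as in \eqref{LL}. Let $\theta$ be a smooth cut-off supported in $(-1,T+1)\times(\omega\setminus\partial\Omega)$ and equal to one on $(0,T)\times\omega'$. Multiplying the wave equation by $\theta^2w$ and integrating by parts gives
\[
\|w\|_{L^2(0,T;H^1(\omega'))}\le K\|(w,\partial_tw)\|_{L^2((-1,T+1)\times\omega)}\le K\lambda\|y\|_{L^2(-1,T+2)} .
\]
Insert this in \eqref{LL} and replace $x$ by $S(1)x$. The claim follows with $T_*=T+3$ and $\kappa=\kappa_0+1$.
\end{proof}

\begin{theorem}\label{wave}
Let $\Omega$ be a smooth compact connected Riemannian manifold with non-empty boundary, and let $\omega$ be any non-empty open subset. For every $\varepsilon>0$ and $\gamma\in(0,1]$ there is a gain $L(t)\colon L^2(\omega)\to H_0^1(\Omega)\times L^2(\Omega)$, with $\sup_t\|L(t)\|<\infty$, such that the error of the observer for \eqref{waveeq} satisfies:
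\begin{itemize}
\item[a)] $\|\Phi_L(t,s)\|\le Ke^{\varepsilon s^\gamma}$ for $t\ge s\ge0$;
\item[b)] $\|\Phi_L(t,0)x\|\le K_m(1+t)^{-\gamma m}\|x\|_m$ for all $t\ge0$, all integers $m\ge1$ and all $x\in D(\cA^m)$;
\item[c)] $\Phi_L(t,0)x\to0$ for every $x$ of finite energy.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\varepsilon'=\varepsilon/121$ and take $\lambda=\varepsilon't^\gamma/\kappa$ in Lemma \ref{cost}. This gives \eqref{AO} with $\rho_1(t)=\varepsilon't^\gamma$ and $r(t)=t^{-\gamma}$, the range $1\le t\le T_*$ being trivial. Let $L$ be the gain of Lemma \ref{tik} for the quotient of Lemma \ref{packets} and the gauge
\[
\rho(t)=2\varepsilon't^\gamma+\log(1+t).
\]
Then \eqref{nonunif} gives a). The supremum in \eqref{rate} is at most $e^{-\varepsilon'(t/8)^\gamma}$, which decays faster than every power of $t$. So \eqref{rate} and Lemma \ref{packets} give b). Statement c) follows from b) and from a) with $s=0$, by density.
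\end{proof}

\subsection{Optimality and the dual problem}

The lower bounds rest on the classical concentration of spherical harmonics near the equator, which also shows that the logarithmic rate for damping is optimal (compare \cite{Lebeau}).

\begin{proposition}\label{sharp}
Let $\Omega=\{X\in\mathbb{S}^2:X_3\ge0\}$ and $\omega\subset\{X_3>d\}$, where $0<d<1$. Let $m\ge1$.
\begin{itemize}
\item[a)] If $\rho$ is a gauge and a gain satisfies $\|\Phi_L(t,s)\|\le Ke^{K\rho(t)}$ for $t\ge s\ge0$, then
\[
\sup_{\|x\|_m\le1}\|\Phi_L(t,0)x\|\ge c\,\rho(t)^{-m}\qquad(t\ge1).
\]
\item[b)] Let $F(t)\colon H\to L^2(\omega)$ be a bounded family such that every solution of $\dot x=(\cA+\cC^*F(t))x$ is bounded on $[0,\infty)$. Then
\[
\sup_{\|x(0)\|_m\le1}\|x(t)\|\ge c\,\big(\log(1+t)\big)^{-m}\qquad(t\ge1).
\]
\end{itemize}
\end{proposition}

\begin{proof}
For $n\ge1$, the function $X_3\operatorname{Re}(X_1+iX_2)^n$ is a Dirichlet eigenfunction of $-\Delta$, with eigenvalue $(n+1)(n+2)$. Its squared norm is $\pi\int_0^1s^2(1-s^2)^nds\ge cn^{-3/2}$, and on $\omega$ its modulus is at most $(1-d^2)^{n/2}$. Let $\phi_n$ be its normalization and put $x_n=(0,\phi_n)$. Then
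\[
\|x_n\|=1,\qquad \|x_n\|_m\le Kn^m,\qquad \sup_t\|\cC S(t)x_n\|\le Ke^{-cn}.
\]

In case a), \eqref{V1} gives $\|\Phi_L(t,0)x_n\|\ge1-Kte^{K\rho(t)-cn}$. This is at least $1/2$ for $n=\lceil K'\rho(t)\rceil$ with $K'$ large. Dividing by $\|x_n\|_m$ proves the claim.

In case b), the uniform boundedness principle gives $\|x(t)\|\le K\|x(0)\|$. For $x(0)=x_n$,
\[
\langle x(t),S(t)x_n\rangle=1+\int_0^t\langle F(s)x(s),\cC S(s)x_n\rangle\,ds\ge1-Kte^{-cn}.
\]
We conclude as before, with $n=\lceil K'\log(1+t)\rceil$.
\end{proof}

On this example, part a) has three consequences. Every gain satisfies its hypothesis with $\rho(t)=t$, so no bounded gain improves on $t^{-m}$. The choice $\rho(t)=t^\gamma+\log(1+t)$ shows that Theorem \ref{wave} is optimal for each $\gamma$. The choice $\rho(t)=\log(1+t)$ shows that a uniformly stable error is limited to $(\log t)^{-m}$. This last case includes all bounded non-negative dampings supported in $\omega$. By the uniform boundedness principle, it also includes all constant or periodic gains for which every error tends to zero.

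Part b) concerns the dual problem. In \cite[Section 6]{HM2}, statements on detectability are transferred to stabilizability by reversing time on the whole line. For rates measured from a fixed initial time there is no such transfer. The same set $\omega$ allows observation at the rate $t^{-m}$, whereas stabilization by bounded state feedback remains logarithmic.

\begin{remark}
The price of the non-uniformity is sensitivity to late disturbances. Take $\gamma=1$ and $\|e(0)\|_m\le1$, and suppose that the output carries a noise of norm at most $\eta\le1/2$. Theorem \ref{wave} gives
\[
\|e(t)\|\le K_m(1+t)^{-m}+K\eta e^{\varepsilon t}.
\]
If the gain is switched off at $t=|\log\eta|/(2\varepsilon)$, the error stays below $K_m|\log\eta|^{-m}$ from then on. In the setting of Proposition \ref{sharp}, a given uniformly stable observer needs a time of order at least $\eta^{-c}$ to guarantee this accuracy as $\eta\to0$, even without noise.
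\end{remark}

\end{document}
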